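# The Length of the Support Vector Machine Path and the Condition Number of the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solution of the support vector machine (SVM) is piecewise linear in the cost parameter, and an exact path algorithm has to visit every piece. For $n$ training points there are at most $3^n$ pieces, and published examples have order $2^{n/2}$. We determine how the worst case depends on the condition number $\kappa$ of the Gram matrix. For balanced classes and any fixed $\kappa\ge 3+2\sqrt2$, the largest possible number of pieces is
$$2^{\,n\left(\frac{\kappa-1}{\kappa+1}\right)^2+O(\log^2 n)}.$$
Without an intercept, this formula holds for every fixed $\kappa$ and all class sizes. With an intercept, we prove an upper bound for every $\kappa$ and all class sizes, and show that its exponent is also exact for moderately unbalanced classes when $\kappa\ge9$. No general position assumption is needed.

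**Keywords:** support vector machines, regularization path, condition number, worst-case complexity

## 1. Introduction

Suppose we are given $n\ge2$ observations $x_i$ with labels $y_i\in\{-1,+1\}$, of which $n_+\ge1$ are positive and $n_-\ge1$ are negative. For a kernel $K$ with Hilbert space $\mathcal H_K$, the SVM fits $f=\beta_0+\phi$ by solving
$$\min_{\beta_0,\ \phi\in\mathcal H_K}\ \sum_{i=1}^n[1-y_if(x_i)]_++\frac\lambda2\|\phi\|^2. \tag{1}$$
In the *no-intercept* model, $\beta_0$ is fixed at zero.

Hastie, Rosset, Tibshirani and Zhu (2004) showed that the Lagrange multipliers of (1) are piecewise linear in $\lambda$, and gave an algorithm that follows them from one breakpoint to the next. Its cost is governed by the number $\Lambda$ of linear pieces, which in their experiments was a small multiple of $n$. Gärtner, Jaggi and Maria (2012) then constructed data with $\Lambda=\Omega(2^{n/2})$. The standard upper bound is $3^n$, since each point lies inside, on, or outside the margin.

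The Gram matrix $\mathbf K=[K(x_i,x_j)]$ in that construction is singular. Gram matrices can instead be well conditioned, for example with a narrow radial kernel or with many more features than observations. We ask how much this shortens the path.

Assume that $\mathbf K$ is positive definite with condition number at most $\kappa$, and put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \omega=1-\rho^2=\frac{4\kappa}{(\kappa+1)^2},$$
$$\Phi=\begin{cases}\max\{\,n_+,\ n_-,\ n-4\omega\, n_+n_-/n\,\}&\text{with an intercept},\\ \rho^2n&\text{without an intercept}.\end{cases} \tag{2}$$

**Theorem 1** *For every such data set and kernel,*
$$\Lambda\le 2^{\Phi}\,\lceil4\kappa n\rceil^{21\lceil\log_2n\rceil}\qquad\text{and}\qquad \Lambda\le5\sqrt\kappa\,n^{3/4}\,2^n .$$

**Theorem 2** *Let $\kappa>1$. In each case below there are points in $\mathbb R^n$ whose Gram matrix, for the linear kernel, has condition number at most $\kappa$, and whose path satisfies the stated bound.*

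*(a) Without an intercept, for any labels: $\Lambda\ge2^{\Phi-2}$.*

*(b) With an intercept and $n_+=n_-$: $\Lambda\ge2^{\rho^2n-4}$. Here $\rho^2n=\Phi$ when $\kappa\ge3+2\sqrt2$.*

*(c) With an intercept, $20\le n_-\le n_+\le2n_-$ and $4\omega n_+\le n$: $\Lambda\ge2^{\Phi-9}$. The last condition is automatic when $\kappa\ge9$.*

In cases (a) and (c), and in case (b) with $\kappa\ge3+2\sqrt2$, the worst case therefore satisfies
$$\log_2\Lambda=\Phi+O(\log n\,\log\kappa n).$$

The upper bounds lower the base from 3 to at most 2 whenever $\kappa$ is subexponential in $n$. The lower bounds outgrow $2^{n/2}$ already at $\kappa=6$, where $\rho^2=25/49$, and they reach $2^{n-8}$ for balanced classes at $\kappa=n$.

Sections 2 and 3 collect basic properties of the path. Section 4 proves Theorem 1, and Section 5 builds the examples for Theorem 2. Section 6 gives a condition under which the path has linear length.

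## 2. Problem Setup

Let $Q_{ij}=y_iy_jK(x_i,x_j)$, so that $Q$ has the same eigenvalues as $\mathbf K$. The dual of (1) is
$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-\lambda\mathbf 1^T\alpha\quad\text{subject to }\alpha\in[0,1]^n\cap V, \tag{3}$$
where $V=\{\alpha:y^T\alpha=0\}$ with an intercept, and $V=\mathbb R^n$ without. It has a unique solution $\alpha(\lambda)$ for each $\lambda\ge0$.

Rescaling $K$ only rescales $\lambda$. For the upper bounds we may therefore assume that the eigenvalues of $Q$ lie in $[1-\rho,1+\rho]$, that is,
$$\|Qv-v\|\le\rho\|v\|\quad\text{for all }v. \tag{4}$$

Write $\alpha_0=\lambda\beta_0$ and
$$g=\lambda\mathbf 1-Q\alpha-\alpha_0y, \tag{5}$$
so that $g_i=\lambda(1-y_if(x_i))$. By the KKT conditions, $\alpha\in V$ is optimal exactly when, for some $\alpha_0$ (zero if there is no intercept), every pair $(\alpha_i,g_i)$ lies on the staircase
$$\{\alpha_i=0,\ g_i\le0\}\ \cup\ \{0<\alpha_i<1,\ g_i=0\}\ \cup\ \{\alpha_i=1,\ g_i\ge0\}. \tag{6}$$
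We assign $i$ to $\mathcal R$, $\mathcal E$ or $\mathcal L$ in these three cases, and call the resulting partition the *state*.

If two values of $\lambda$ have the same state, convex combinations of their solutions again satisfy (5) and (6). Hence $\alpha$ is affine between them. A *piece* is a maximal interval of positive length on which $\alpha$ is affine, and a *breakpoint* is a common endpoint of two pieces. Interior points of different pieces have different states, so $\Lambda\le3^n$. The state is constant in the interior of a piece, because an affine function with values in $[0,1]$ that equals 0 or 1 at an interior point is constant.

The intercept need not be unique, so we fix a convenient choice. Throughout, $\Gamma=\lceil4\kappa n\rceil\ge8$.

**Lemma 3** *We can choose $\alpha_0(\lambda)$ so that every $\alpha_i$ and $g_i$ is $\Gamma$-Lipschitz in $\lambda$. With an intercept, this choice also satisfies*
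$$\#\{i:y_ig_i>0\}<n_-\le\#\{i:y_ig_i\ge0\}. \tag{7}$$

**Proof** Let $\Delta$ denote the difference between two solutions. The staircase is monotone, so $\Delta\alpha_i\Delta g_i\ge0$. From (5),
$$(1-\rho)\|\Delta\alpha\|^2\le\Delta\alpha^TQ\Delta\alpha\le\Delta\lambda\ \mathbf 1^T\Delta\alpha. \tag{8}$$
Thus $\|\Delta\alpha\|$ and $\|Q\Delta\alpha\|$ are at most $\kappa\sqrt n\,|\Delta\lambda|$. This settles the no-intercept case.

With an intercept, put $p_i=y_i(\lambda-(Q\alpha)_i)$, so that $y_ig_i=p_i-\alpha_0$. Let $a_i=\alpha_i$ for positive points and $a_i=1-\alpha_i$ for negative points. Then $\sum_i a_i=n_-$. For feasible $\alpha$, condition (6) says that $a_i=1$ if $p_i>\alpha_0$, and $a_i=0$ if $p_i<\alpha_0$.

Let $\theta$ be the $n_-$th largest of the $p_i$. Any valid $\alpha_0$ satisfies $\alpha_0\le\theta$. If $\alpha_0<\theta$, then the $n_-$ largest $p_i$ have $a_i=1$, and all other $a_i$ vanish. So $\theta$ is itself valid, and we take $\alpha_0=\theta$. This gives (7). An order statistic is 1-Lipschitz in the maximum norm, so
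$$|\Delta g_i|\le2(1+\kappa\sqrt n)|\Delta\lambda|\le\Gamma|\Delta\lambda|.\qquad■$$

We say that point $i$ is *at a corner* if $(\alpha_i,g_i)$ equals $(0,0)$ or $(1,0)$. For a closed interval $I$, define
$$A(I)=\{i:\ i\text{ is at a corner for some }\lambda\in I\}.$$
By continuity, a point $i\notin A(I)$ satisfies one of the following throughout $I$:

- $\alpha_i=0$ and $g_i<0$;
- $0<\alpha_i<1$ and $g_i=0$;
- $\alpha_i=1$ and $g_i>0$.

## 3. Initialization

We first locate the start of the path. We then cut the remaining range of $\lambda$ into stretches on which each point has only two of its three positions available.

**Lemma 4** *All breakpoints lie in $(0,2\sqrt n)$. The interval $[0,2\sqrt n]$ can be cut into at most $5\sqrt\kappa\,n^{3/4}$ closed intervals, called blocks, such that no $\alpha_i$ takes both values 0 and 1 in the same block.*

**Proof** Let $\lambda>(1+\rho)\sqrt n$, so that $\lambda>|(Q\alpha)_i|$ for all $i$. Without an intercept every $g_i$ is positive, and $\alpha=\mathbf 1$. With an intercept, $g_i+g_j>0$ whenever $y_i\ne y_j$, so one class lies entirely in $\mathcal L$. Then $\mathbf 1^T\alpha=2\min(n_+,n_-)$, and $\alpha$ minimizes $\alpha^TQ\alpha$ among feasible vectors with this sum. In both models $\alpha$ does not depend on $\lambda$ in this range.

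By (8), $s(\lambda)=\mathbf 1^T\alpha(\lambda)\in[0,n]$ is nondecreasing. Let $N=\lfloor\sqrt{2\kappa}\,n^{3/4}\rfloor+1$. Cut $[0,2\sqrt n]$ into $N$ equal parts. For each level $jn/N$, $0<j<N$, that $s$ attains, make one further cut at a point where it is attained. This gives at most $2N\le5\sqrt\kappa\,n^{3/4}$ blocks. Within a block, (8) yields
$$\|\Delta\alpha\|^2\le\kappa\cdot\frac{2\sqrt n}{N}\cdot\frac nN<1.\qquad■$$

A closed interval $I$ inside a block therefore carries at most $2^{|A(I)|}$ states. In particular, each block carries at most $2^n$, which proves the second bound of Theorem 1. It also follows that
$$I\text{ contains at most }2^{|A(I)|}+1\text{ breakpoints}. \tag{9}$$

## 4. The Path

A point that returns to a corner has made no net progress since its previous visit. We show that at most $\Phi+1$ points can be nearly stationary between two values of $\lambda$. We then use this fact to cover the breakpoints by few intervals on which (9) is effective. Put
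$$\mu=\lfloor\Phi\rfloor+1,\qquad R=\Gamma^8 .$$

### 4.1 Slow Points

For $\lambda\ne\lambda'$, define the *secant*
$$v=\frac{\alpha(\lambda')-\alpha(\lambda)}{\lambda'-\lambda},\qquad h=\frac{g(\lambda')-g(\lambda)}{\lambda'-\lambda},\qquad v_0=\frac{\alpha_0(\lambda')-\alpha_0(\lambda)}{\lambda'-\lambda}.$$
It satisfies
$$Qv+h=\mathbf 1-v_0y,\qquad v\in V,\qquad v_ih_i\ge0,\qquad |v_i|,|h_i|\le\Gamma. \tag{10}$$
Call point $i$ *slow* for this secant if $|v_i|$ and $|h_i|$ are both at most $1/(6n)$.

**Lemma 5** *Every secant has at most $\mu$ slow points.*

**Proof** Let $c_i=1-v_0y_i$, so that $Qv=c-h$. Squaring (4) and using $v_0y^Tv=0$ gives
$$\sum_i\psi_i\le0,\qquad\text{where }\ \psi_i=(c_i-h_i)^2-2(1-h_i)v_i+\omega v_i^2. \tag{11}$$
Put $t_i=\min(\omega c_i^2,1)$. We claim that every point satisfies
$$\omega\psi_i\ge t_i-1. \tag{12}$$
If $h_i\notin[0,1]$, then $v_ih_i\ge0$ implies $(1-h_i)v_i\le0$, so $\psi_i\ge0$. If $h_i\in[0,1]$, minimizing over $v_i$ gives
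$$\omega\psi_i\ge\omega(c_i-h_i)^2-(1-h_i)^2.$$
The right side is concave in $h_i$, since $\omega\le1$. It equals $\omega c_i^2-1$ at $h_i=0$ and is nonnegative at $h_i=1$. This proves (12).

Slow points satisfy a stronger bound. The function $u\mapsto\min(\omega u^2,1)$ is 2-Lipschitz, so for a slow point
$$\omega\psi_i\ge t_i-2|h_i|-4|v_i|\ge t_i-1/n .$$
Summing these bounds in (11) shows that the number of slow points is at most
$$1+\sum_i(1-t_i)=1+\sum_i[1-\omega c_i^2]_+ .$$

Without an intercept, $c_i=1$ and the last sum is $\rho^2n$. With an intercept, $c_i$ takes values $c_+$ and $c_-$ on the two classes, with $c_++c_-=2$. If at most one class contributes, the sum is at most $\max(n_+,n_-)$. Otherwise it equals $n-\omega(n_+c_+^2+n_-c_-^2)$, which is at most $n-4\omega n_+n_-/n$ by Cauchy–Schwarz. In every case the sum is at most $\Phi$. ■

### 4.2 Returning to a Corner

Lemma 5 has two consequences. The first concerns short intervals that are far apart.

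**Lemma 6** *Let $J,J'$ be closed intervals in one block, at distance $T>0$, each of length at most $T/R$. Then $|A(J)\cap A(J')|\le\mu$.*

**Proof** Take the secant between the nearest endpoints. By Lemma 4, a point of $A(J)\cap A(J')$ visits the same corner in both intervals. Lemma 3 then gives $|v_i|,|h_i|\le2\Gamma/R\le1/(6n)$, so the point is slow. ■

The second controls breakpoints that cluster around one value of $\lambda$, however many scales they occupy.

**Lemma 7** *Let $I'\subseteq I$ be closed intervals in one block with $A(I')=A(I)$. Let $\delta\ge0$ be the length of $I'$, and let $\lambda_0\in I'$. If a closed interval $J\subseteq I$ excludes $\lambda_0$ and lies at distance at least $R\delta$ from it, then $|A(J)|\le\mu$.*

**Proof** We show that all secants from $\lambda_0$ into $J$ are nearly equal. Take $\lambda_1,\lambda_2\in J$. The numbers $T_k=\lambda_k-\lambda_0$ have the same sign. Let $(d,z,d_0)$ be the secant $(v,h,v_0)$ from $\lambda_0$ to $\lambda_1$, minus the secant from $\lambda_0$ to $\lambda_2$. By (10),
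$$Qd+z=-d_0y,\qquad d^TQd=-\sum_id_iz_i. \tag{13}$$

If $i\notin A(I)$, then $\alpha_i$ or $g_i$ is constant on $I$, so $d_iz_i=0$.

Now let $i\in A(I)$, and let $(e_i,0)$ be the corner it visits. Since $i\in A(I')$,
$$|\alpha_i(\lambda_0)-e_i|\le\Gamma\delta,\qquad|g_i(\lambda_0)|\le\Gamma\delta. \tag{14}$$
Within the block, $(\alpha_i-e_i,g_i)$ stays in the cone $\{(a,b):a\ge0\ge b,\ ab=0\}$ if $e_i=0$, and in its negative if $e_i=1$. The two vectors
$$(\alpha_i(\lambda_k)-e_i,\ g_i(\lambda_k))/T_k,\qquad k=1,2,$$
therefore lie in a common one of these two cones. Each cone is a monotone set, so the coordinates of the difference of the two vectors have nonnegative product. By (14), this difference is $(d_i+\xi,\,z_i+\zeta)$ with $|\xi|,|\zeta|\le\Gamma/R$. Since $|d_i|,|z_i|\le2\Gamma$, we obtain $-d_iz_i\le5\Gamma^2/R$.

Thus $d^TQd\le5n\Gamma^2/R$. Both $\|d\|^2$ and $\|Qd\|^2$ are at most $2\kappa\,d^TQd$, and $10\kappa n\le\Gamma^2$. Hence
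$$\|d\|\le\Gamma^{-2},\qquad\|Qd\|\le\Gamma^{-2}. \tag{15}$$

Next we bound $d_0$, which is zero if there is no intercept. With an intercept, (7) supplies an index $i$ with
$$y_ig_i(\lambda_1)\ge0\ge y_ig_i(\lambda_2),$$
and also an index with both inequalities reversed. Each of these indices either belongs to $A(I)$ or has $g_i=0$ throughout $I$. In both cases $|g_i(\lambda_0)|\le\Gamma\delta$. It follows that one of them has $y_iz_i\ge-\Gamma/R$, and the other has $y_iz_i\le\Gamma/R$. Since $y_iz_i=-y_i(Qd)_i-d_0$, we get $|d_0|\le\Gamma^{-2}+\Gamma^{-7}$. By (13),
$$|z_i|\le2\Gamma^{-2}+\Gamma^{-7}\quad\text{for all }i. \tag{16}$$

Finally, fix $\lambda_1\in J$. Given $i\in A(J)$, choose $\lambda_2\in J$ at which $i$ is at its corner. By (14), the secant from $\lambda_0$ to $\lambda_2$ has $|v_i|,|h_i|\le\Gamma^{-7}$. By (15) and (16), the secant from $\lambda_0$ to $\lambda_1$ has
$$|v_i|,|h_i|\le3\Gamma^{-2}\le1/(6n).$$
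All of $A(J)$ is slow for this single secant, and Lemma 5 applies. ■

### 4.3 Counting the Breakpoints

**Lemma 8** *Let $j\ge0$ be an integer. A closed interval $I$ in a block with $|A(I)|<\mu+2^j$ contains at most $F_j=2^{\mu+1}\Gamma^{18j}$ breakpoints.*

**Proof** For $j=0$ this follows from (9). Let $j\ge1$. Call a closed subinterval $J$ of $I$ *heavy* if $|A(J)|\ge\mu+2^{j-1}$, and *light* otherwise. By induction, a light interval contains at most $F_{j-1}$ breakpoints. We may assume that $I$ is heavy.

Choose a shortest closed interval $I'\subseteq I$ with $A(I')=A(I)$. It exists because the corner times of each point in $I$ form a compact set. Let $\delta$ be its length, and fix $\lambda_0\in I'$.

If $\delta=0$, the finitely many breakpoints in $I$ other than $\lambda_0$ lie in at most two closed subintervals that exclude $\lambda_0$. These are light by Lemma 7, so $I$ has at most $2F_{j-1}+1$ breakpoints.

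Suppose that $\delta>0$. The part of $I$ at distance at least $R\delta$ from $\lambda_0$ consists of at most two intervals, which are light by Lemma 7. Cut the part within distance $R\delta$ into $4R^2$ equal closed cells, each of length at most $\delta/(2R)$. If two heavy cells were at distance $\delta/2$ or more, Lemma 6 would give
$$|A(I)|\ge2(\mu+2^{j-1})-\mu=\mu+2^j,$$
contrary to assumption. So the heavy cells, if there are any, span an interval $I''$ of length less than $\delta/2+\delta/R<\delta$. By the choice of $\delta$, we have $|A(I'')|<|A(I)|$.

We have accounted for all breakpoints outside $I''$ at a cost of at most $(4R^2+2)F_{j-1}$. Repeat the argument with $I''$ in place of $I$. The positive integer $|A(I)|$ decreases each time, so there are at most $n$ rounds. The total is at most
$$n(4R^2+2)F_{j-1}\le\Gamma^{18}F_{j-1}=F_j.\qquad■$$

**Proof of Theorem 1** The second bound was proved in Section 3. For the first, apply Lemma 8 to each block with $j=\lceil\log_2n\rceil\ge1$. There are at most $\Gamma^2$ blocks, so
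$$\Lambda\le1+2^{\Phi+2}\,\Gamma^{18j+2}\le2^\Phi\,\Gamma^{21j}.\qquad■$$

## 5. Examples

We now build long paths. The plan is to hold $m$ points exactly at a corner while $\lambda$ moves, and then to perturb $Q$ so that every subset of them appears, in turn, as their set of support vectors.

It suffices to specify a positive definite $Q$. For any labels, the matrix $[y_iy_jQ_{ij}]$ is the Gram matrix of $n$ vectors in $\mathbb R^n$, and it has the same eigenvalues as $Q$.

### 5.1 Folding with a Small Perturbation

**Lemma 9** *Let $D$ be a positive diagonal $m\times m$ matrix. There are positive definite matrices $M$ arbitrarily close to $D$, with accompanying vectors $b,c$, such that the solution $w(t)$ of*
$$\min_{w\ge0}\ \tfrac12w^TMw-(c+tb)^Tw$$
*has each subset of $\{1,\dots,m\}$ as its support on some open interval of $t$ in $(-1,1)$.*

**Proof** Define $u_1=t$ and $u_{i+1}=2|u_i|-1$. Every strict sign pattern of $(u_1,\dots,u_m)$ occurs for some $t\in(-1,1)$: set $u_{m+1}=0$ and work backward with $u_i=\pm(1+u_{i+1})/2$.

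Put $\tilde w_i=[u_i]_+$. Since $u_{i+1}=4\tilde w_i-2u_i-1$, we can write $u=\tilde c+t\tilde b-B\tilde w$, with fixed vectors $\tilde b,\tilde c$ and a fixed strictly lower triangular $B$. With $T=I+B$,
$$T\tilde w-\tilde c-t\tilde b=[-u]_+ . \tag{17}$$
So for each subset $S$ there is a $t$ at which $\tilde w$ is positive on $S$ and zero elsewhere, while the left side of (17) is zero on $S$ and positive elsewhere. The submatrix $T_{SS}$ is invertible. Hence a vector $\tilde w$ with these properties continues to exist under small changes of $T$ and $t$.

Let $E=\mathrm{diag}(\varepsilon,\dots,\varepsilon^m)$ and $T_\varepsilon=T+E^{-2}B^TE^2$. As $\varepsilon\downarrow0$ we have $T_\varepsilon\to T$, and the symmetric matrix
$$ET_\varepsilon E^{-1}=I+EBE^{-1}+(EBE^{-1})^T$$
tends to $I$. For small $\varepsilon$, take
$$M=D^{1/2}ET_\varepsilon E^{-1}D^{1/2},\qquad b=D^{1/2}E\tilde b,\qquad c=D^{1/2}E\tilde c.$$
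For $w=D^{-1/2}E\tilde w$ we have $Mw-c-tb=D^{1/2}E(T_\varepsilon\tilde w-\tilde c-t\tilde b)$. The sign properties above, applied to $T_\varepsilon$, are then the KKT conditions for $w$ with support $S$. ■

Our examples have three kinds of points. There are $m$ *working* points, whose multipliers form a vector $w$. There are one or two *anchors*, whose multipliers form a vector $o$ and will equal 1. The remaining *reservoir* points will stay in $\mathcal E$.

**Lemma 10** *Let $Q$ be positive definite. Suppose that $V$ has linear coordinates $(s,w,z,o)$, with $s$ scalar and $z$ in a Euclidean space, in which*
$$\alpha^TQ\alpha=as^2+w^TDw+\|z\|^2+o^TGo,\qquad\mathbf 1^T\alpha=s+k\,\mathbf 1^To, \tag{18}$$
*where $D$ is diagonal and $G$ is symmetric. Suppose also that some $s_*>0$ satisfies:*

*(i) $kas_*>(G\mathbf 1)_j$ for every anchor $j$;*

*(ii) the vector with coordinates $(s_*,0,0,\mathbf 1)$ has all its reservoir entries in $(0,1)$.*

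*Then there are positive definite matrices arbitrarily close to $Q$ for which $\Lambda\ge2^m$.*

**Proof** Choose $\tau\in(0,s_*)$ such that (i) and (ii) hold for all $s\in[s_*-\tau,s_*+\tau]$ in place of $s_*$. Take $M,b,c$ from Lemma 9. Extend $s$ to $\mathbb R^n$ by the second equation of (18), and add to $\alpha^TQ\alpha$ the quadratic form
$$w^T(M-D)w-2\eta\,w^T\Big(o_1c+\frac{s-s_*o_1}{\tau}\,b\Big).$$
By choosing first $M$ and then $\eta>0$, we can make this perturbation as small as we please.

For $t\in[-1,1]$, consider the vector and parameter
$$(s,w,z,o)=(s_*+\tau t,\ \eta w(t),\ 0,\ \mathbf 1),\qquad\lambda=as-\eta^2b^Tw(t)/\tau.$$
Since $w(t)$ is bounded, for small $\eta$ this vector is feasible and $\lambda>0$.

At this vector, the partial derivatives of the perturbed objective (3) in $s$ and $z$ vanish. The gradient in $w$ is $\eta(Mw(t)-c-tb)$, which is nonnegative and vanishes on the support of $w$. The derivative in $o_j$ is $(G\mathbf 1)_j-kas+O(\eta^2)$, which is negative by (i). By convexity, the vector minimizes the objective over $\{\alpha\in V:w\ge0,\ o\le\mathbf 1\}$. Hence it solves the perturbed problem (3).

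Different values of $t$ give different solutions, and therefore different values of $\lambda$. So each of the $2^m$ supports of $w$ occurs for infinitely many $\lambda$, and thus in the interior of some piece. These pieces are distinct. ■

It remains to find matrices of the form (18) whose condition number is strictly below $\kappa$.

### 5.2 No Intercept

**Proof of Theorem 2(a)** Use one anchor. Let $N=n-1$, and let $m$ be the largest integer strictly below $\rho^2N$, so that $m\ge\rho^2n-2$. If $m\le0$ the claim is trivial. Otherwise use $m$ working points and $r=N-m$ reservoir points, and put $\rho_0=\sqrt{m/N}\in(0,\rho)$.

On these $N$ points let
$$Q_0=I+P_{\rm all}-P_{\rm res},$$
where $P_{\rm all}$ and $P_{\rm res}$ are the orthogonal projections onto the all-ones vector and onto the indicator of the reservoir. The angle between these two vectors has sine $\rho_0$. Hence the eigenvalues of $Q_0$ lie in $[1-\rho_0,1+\rho_0]$.

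Let $Q$ be block diagonal, with blocks $Q_0$ and, for the anchor, $1-\rho_0$. Its condition number is below $\kappa$. Let $s$ be the sum of the non-anchor multipliers, and let $z$ be the vector of deviations of the reservoir multipliers from their mean. Then
$$\alpha^TQ\alpha=s^2/N+\|w\|^2+\|z\|^2+(1-\rho_0)o^2,$$
which is (18) with $k=1$. Conditions (i) and (ii) become
$$N(1-\rho_0)<s_*<r=N(1-\rho_0^2).$$
This interval is nonempty, and Lemma 10 applies. ■

### 5.3 Intercept: $n_+=n_-$

**Proof of Theorem 2(b)** Let $Q$ be block diagonal, with one copy of the matrix of Section 5.2 for each class. Now $N=n/2-1$, and the total number of working points is at least $\rho^2n-4$. As before, the claim is trivial if there are none.

Let $s_\pm$ be the non-anchor sums in the two classes, and put $s=s_++s_-$. On $V$ we have $s_+-s_-=o_--o_+$, so
$$\alpha^TQ\alpha=\frac{s^2}{2N}+\|w\|^2+\|z\|^2+(1-\rho_0)\|o\|^2+\frac{(o_+-o_-)^2}{2N}.$$
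This is (18) with $k=1$ and $G\mathbf 1=(1-\rho_0)\mathbf 1$. Any $s_*$ strictly between $2N(1-\rho_0)$ and $2r$ satisfies (i) and (ii).

Finally, for balanced classes (2) gives $\Phi=n\max(1/2,\rho^2)$, and $\rho^2\ge1/2$ exactly when $\kappa\ge3+2\sqrt2$. ■

### 5.4 Intercept: $n_+\ge n_-$

To reach $\Phi$ for unbalanced classes, we give the two classes reservoirs of equal size.

**Proof of Theorem 2(c)** Let $\nu=4\omega n_+n_-/n$. By assumption $\nu\le n_-$, so $\Phi=n-\nu$. Make one positive point the anchor, leaving $N_+=n_+-1$ and $N_-=n_-$ points in the two classes. Put
$$H=\frac{2N_+N_-}{N_++N_-},\qquad r=\lfloor\nu/2\rfloor+4,\qquad\rho_0=\sqrt{1-r/H}.$$
Since $r\le n_-/2+4\le\frac34(n_--1)\le\frac34H$, we have $\rho_0\ge1/2$. Give each class $r$ reservoir points and $m_\pm=N_\pm-r$ working points. In total there are $m=n-1-2r\ge\Phi-9$ working points.

*The non-anchor points.* Let $u$ be a vector on these points whose two class sums have a common value $S$. Let $u^\pm$ be its restrictions to the working points of the two classes. Let $z$ collect the deviations of its reservoir entries from the mean of their own reservoir. Define
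$$q_0(u)=\frac{2S^2+N_+\|u^+\|^2+N_-\|u^-\|^2}{H}+\|z\|^2 .$$
We claim that
$$(1-\rho_0)\|u\|^2\le q_0(u)\le(1+\rho_0)\|u\|^2. \tag{19}$$

Decompose $u$ into a part that sums to zero on each of the four groups and a part that is constant on each group. Both $q_0$ and the squared norm are additive over this decomposition. On the first part, the eigenvalues of $q_0$ are $1$ and $N_\pm/H\in[3/4,3/2]$, so (19) holds there.

On the second part, write $\bar u_\pm$ for the two working values, and let $Y=\sum_\pm N_\pm m_\pm\bar u_\pm^2$. The reservoir values are $(S-m_\pm\bar u_\pm)/r$, so
$$Hq_0(u)=2S^2+Y,\qquad r\|u\|^2=2S^2+Y-2S\sum_\pm m_\pm\bar u_\pm .$$
Since $\sum_\pm m_\pm/N_\pm=2\rho_0^2$, Cauchy–Schwarz bounds the last term in absolute value by
$$2\rho_0\sqrt{2S^2Y}\le\rho_0(2S^2+Y).$$
Together with $r/H=1-\rho_0^2$, this proves (19).

*Adding the anchor.* Write $\alpha\in V$ as $(\alpha',o)$. Let $d$ be $1/r$ times the indicator of the negative reservoir. Then $u=\alpha'-od$ has equal class sums, and we set
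$$q(\alpha)=q_0(u)+(1-\rho_0^2)o^2 .$$
Put $\theta=1/(r\rho_0)\le2/r$. We have $\|d\|^2=1/r\le\theta$ and
$$|2o\,d^T\alpha'|\le\theta\|\alpha'\|^2+\rho_0o^2.$$
Combining these with (19) gives
$$q(\alpha)\ge(1-\rho_0)\big[\|u\|^2+(1+\rho_0)o^2\big]\ge(1-\rho_0)(1-\theta)\|\alpha\|^2,$$
$$q(\alpha)\le(1+\rho_0)\big[\|u\|^2+(1-\rho_0)o^2\big]\le(1+\rho_0)(1+\theta)\|\alpha\|^2 .$$

Let $Q$ represent $q$ on $V$ and satisfy $Qy=y$. Its condition number is at most the ratio $\kappa_0$ of these two bounds, and
$$\frac{4\kappa_0}{(\kappa_0+1)^2}=\frac rH\cdot\frac{1-\theta^2}{(1+1/r)^2}\ge\frac{r-2-4/r}{H}\ge\frac{r-3}{H}>\frac{\nu}{2H}\ge\omega .$$
The last step uses $H\le2n_+n_-/n$. The function $4x/(x+1)^2$ decreases for $x\ge1$, so $\kappa_0<\kappa$.

*Applying Lemma 10.* With $s=2S=\mathbf 1^T\alpha-2o$, the form $q$ is (18) with $a=1/(2H)$, $G=r/H$ and $k=2$. Condition (i) says $s_*>r$. The two reservoir values in (ii) are $s_*/(2r)$ and $(s_*+2)/(2r)$, so (ii) says $s_*<2r-2$. Since $r\ge4$, both can be met. ■

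## 6. No Intercept and Narrow Kernels

Without an intercept, Theorem 1 gives a quasi-polynomial bound when $\rho^2n=O(\log^2n)$. When $\rho^2n<1$, the inequality behind Lemma 5 gives the linear length seen in experiments.

**Corollary 11** *Without an intercept, $\rho^2n<1$ implies $\Lambda\le n+1$.*

**Proof** Suppose that some secant has $v_i\le0$ and $h_i\le0$. Then $\psi_i\ge1$ in (11), and (12) gives
$$0\ge\omega+(n-1)(\omega-1)=1-\rho^2n,$$
a contradiction. Since $v_ih_i\ge0$, it follows that every $\alpha_i+g_i$ is strictly increasing in $\lambda$. It equals zero at $\lambda=0$. So as $\lambda$ grows from zero, each point starts in $\mathcal E$ and moves once, permanently, to $\mathcal L$. At most $n+1$ states occur for $\lambda>0$. ■

For example, take the radial kernel, and suppose that $\sum_{j\ne i}K(x_i,x_j)\le\sigma<1$ for every $i$. By Gershgorin's theorem we may take $\rho=\sigma$. For fixed $\sigma$, the no-intercept path then has at most $2^{\sigma^2n+O(\log^2n)}$ pieces. If $\sigma<1/\sqrt n$, it has at most $n+1$.

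## 7. Discussion

The closest earlier work is that of Gärtner, Jaggi and Maria (2012), who use the Goldfarb cube to obtain order $2^{n/2}$ bends and as many distinct sets of support vectors. The pieces counted in Theorem 2 also have distinct sets of support vectors, so the theorem applies to both measures. Mairal and Yu (2012) proved that the worst-case lasso path on $p$ variables has exactly $(3^p+1)/2$ pieces. The convexity argument in Section 2 is the standard one, and appears in their paper.

Several of our tools have precedents.

- Li and Singer (2018), in a smoothed analysis of the lasso, use Lipschitz continuity to localize the path and then count the coordinates that change on a short interval. Inequality (9) follows this idea. They control that count through random noise, whereas Lemmas 5–8 are deterministic.
- The constant $4\kappa/(\kappa+1)^2$ is that of the Kantorovich inequality (Horn and Johnson, 2013). Lemma 5 is an inequality of this type adapted to the staircase (6).
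- The halving recursion in Lemma 8 resembles that of Kalai and Kleitman (1992).
- Exponentially long paths from triangular complementarity problems go back to Murty (1980), and the iterated tent map is familiar from work on deep networks (Telgarsky, 2016). Geometric scaling that makes a symmetric system imitate a feedforward one is used for lifted networks (Zach and Estellers, 2019). Lemma 9 combines these devices near a diagonal matrix.

Two gaps remain. With an intercept, we have not determined the exponent for balanced classes when $1<\kappa<3+2\sqrt2$, or for unbalanced classes outside the range of Theorem 2(c) and its mirror image. Theorem 1 holds in those cases, but we do not claim that it is sharp there. We also do not know whether its quasi-polynomial factor can be replaced by a polynomial.
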